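# Sparse Random Feature Learning with Nearly Complete Batches: A Tight Worst-Case Exponent for the Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse kernel learning repeats three steps: draw a batch of random features, solve a 1-norm regularized problem, and prune the features with zero weight. Gu, Miao, Huo, and Huang (2018) accelerated the second step and reported that five rounds work well in practice. We determine what this framework can guarantee when its subproblems are solved exactly and every batch is nearly complete. Suppose that there are $l$ samples and that each feature is missing from a batch of size $R\ge l^2$ with probability at most $q$, where $C/l\le q\le 1/4$ for an absolute constant $C$. We prove that the worst-case number of rounds is $\exp(\Theta(ql))$. Up to the constant in the exponent, this is no better than discarding every feature after every round. The lower bound uses the square loss, a specially constructed kernel, and an exponentially small regularization parameter; the last condition is necessary. The training error stays at least $0.99$ although the optimal objective is at most $0.01$, even if the algorithm retains a small constant times $l$ further features of its choice. We transfer the example to random Fourier features of a specially constructed kernel on the real line with a continuous spectral density.

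## Introduction

Random features turn a kernel method into a linear one (Rahimi and Recht 2007), but every feature adds to the cost of prediction. Yen et al. (2014) proposed to keep the model small by alternating random sampling with 1-norm regularization and pruning. Gu et al. (2018) parallelized this framework and gave it a fast inner solver, AsyDSSKL.

However, the convergence theorems for AsyDSSKL concern a single subproblem. The number of rounds is chosen empirically. The guarantee of Yen et al. does cover the outer loop, but it is sublinear and depends on the norm of a reference solution. One would expect much more when the batches are large. If every batch contains 99% of all features, then a few batches together contain everything, and pruning only removes features that the exact optimizer has rejected.

In this paper, we show that this expectation fails, even with an exact inner solver. The result has four aspects. **1) Tightness:** For $R\ge l^2$ and miss probability $C/l\le q\le1/4$, the logarithm of the worst-case number of rounds is $\Theta(ql)$. **2) Separation:** On our square loss instance with $q=l^{-1/4}$, five rounds without pruning find the optimum with high probability, whereas $\exp(\Omega(l^{3/4}))$ rounds with pruning remove at most 1% of the training error. **3) Robustness:** The algorithm may keep $cl$ additional features, for a small constant $c$, chosen with full knowledge of the instance. **4) Fourier features:** The separation also occurs for a specially constructed shift-invariant kernel for which, almost surely, no frequency is drawn twice. All the lower bounds require an exponentially small regularization parameter.

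**Novelties.** Our contributions are the following.

1. To our knowledge, we give the first lower bound for an active-set process that optimizes over all but a vanishing random fraction of the variables in every round, together with a matching dependence on that fraction.
2. We embed a fault-tolerant counter with $2^{\Omega(ql)}$ states in a Lasso problem with at most $l$ features. An error-correcting code protects all its bits at once, which keeps the exponent linear in $ql$.

**Notations.**

1. $[k]=\{1,\dots,k\}$ and $a_+=\max(a,0)$.
2. $\mathbf 1[\cdot]$ is an indicator, and $\operatorname{supp}(w)=\{h:w_h\ne0\}$.
3. A *form* is an affine function. All implicit constants are absolute.

## Related Works

We review sampling methods and lower bounds for active-set methods.

**Sampling methods.** Yen et al. (2014) analyzed sparse random features as coordinate descent in a Hilbert space and obtained an error inversely proportional to the number of features drawn. Fully corrective greedy methods have similar norm-dependent rates (Shalev-Shwartz, Srebro, and Zhang 2010). Clarkson (1995) obtained norm-independent bounds for linear programming by remembering violated constraints. Our result shows that remembering the current support does not give such polynomial bounds.

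**Active-set lower bounds.** Exponential examples are known for the Lasso path (Mairal and Yu 2012) and for Wolfe's method under deterministic insertion rules (De Loera, Haddock, and Rademacher 2020; Disser and Mosis 2026). The closest work on random insertion concerns the Random-Edge pivot rule. Friedmann, Hansen, and Zwick (2011) proved a subexponential lower bound for linear programs, and Hansen and Zwick (2016) proved a stronger one for abstract cubes. These methods insert one variable at a time, so the bounds do not apply to joint optimization over nearly all variables.

**Borrowed techniques.** From Friedmann, Hansen, and Zwick we take the idea of a counter whose activity repeatedly undoes partial progress towards a shortcut. Two alternating copies of a circuit are standard in hardness proofs for local search (see Fearnley and Savani 2015). We also use low-density parity-check codes (Gallager 1963) and their linear relaxation (Feldman, Wainwright, and Karger 2005).

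## A Hard Instance for Sparse Kernel Learning

We first state the framework, then describe a counter, and finally turn the counter into a learning problem.

### Sparse Kernel Learning with Random Features

Given samples $(X_i,y_i)_{i=1}^l$, features $\phi_h$, and $\lambda>0$, the objective is

$$P(w)=\underbrace{\frac1l\sum_{i=1}^l L\Big(\sum_h w_h\phi_h(X_i),y_i\Big)}_{F(w)}+\lambda\|w\|_1. \tag{1}$$

Let $P^*$ be its optimal value over all features. A distribution $p$ on the features defines the kernel $\mathbb E_{h\sim p}\,\phi_h(X)\phi_h(X')$.

**Algorithm 1** Sparse random feature learning with exact subproblems

1. Set $w^0=0$ and $D_0=\emptyset$. For $t=1,2,\dots$, repeat steps 2–5.
2. Draw a batch $B_t$ of $R$ features i.i.d. from $p$.
3. Set $A_t=\operatorname{supp}(w^{t-1})\cup D_{t-1}\cup B_t$.
4. Let $w^t$ be any minimizer of $P$ subject to $\operatorname{supp}(w)\subseteq A_t$.
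5. Choose a set $D_t$ of additional features to retain.

The choices in steps 4 and 5 may depend on the instance and the past, but not on future batches. The framework of Gu et al. has $D_t=\emptyset$. Taking $D_t=A_t$ turns pruning off.

### An Error-Correcting Counter

Let $q\le10^{-3}$, and let $ql$ exceed a sufficiently large constant. Put $r=\lceil28/q\rceil$, and let $m$ be the largest even integer with $70mr\le l$. Define

$$n=m/2,\qquad k=mr,\qquad \theta=qk/80,\qquad \alpha=2^{-16},\qquad \Lambda=400.$$

Then $m=\Theta(ql)$, $l/140\le k\le l/70$, and $1\le\theta=\Theta(m)$.

**Lemma 1.** *(a) There are $m/2$ parity checks on $m$ bits, each involving at most six bits, such that every nonempty set of at most $\alpha m$ bits meets some check in exactly one bit.*

*(b) There are sets $W_1,\dots,W_{m-1}\subseteq[k]$ such that, with $W_{-1}=W_0=W_m=\emptyset$, each set*
$$W_{i,i'}=(W_{i'}\cap W_{i+1})\setminus(W_{i-1}\cup W_i),\qquad 0\le i<i'<m,$$
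*has at least $k/20$ elements.*

The code in (a) has dimension at least $n$. After reordering its positions, it has an $\mathbb F_2$-linear encoding $\operatorname{enc}$ such that the first $n$ bits of $\operatorname{enc}(\tau)$ are the binary digits of $\tau$, least significant first.

For $0\le\tau\le2^n-2$, let $a(\tau)\in\{0,1\}^{3m}$ be the following assignment to Boolean variables, where $s\in[m]$ and $\kappa\in[n]$:

- $\mathsf{cur}_s=\operatorname{enc}(\tau)_s$ and $\mathsf{next}_s=\operatorname{enc}(\tau+1)_s$;
- $\mathsf{all}_\kappa=\mathsf{all}_{\kappa-1}\wedge\mathsf{cur}_\kappa$ and $\mathsf{first}_\kappa=\mathsf{all}_{\kappa-1}\wedge\neg\mathsf{cur}_\kappa$, where $\mathsf{all}_0$ is the constant 1.

Exactly one $\mathsf{first}_\kappa$ is true, and for this $\kappa$ we have $\operatorname{enc}(\tau+1)=\operatorname{enc}(\tau)\oplus\operatorname{enc}(2^\kappa-1)$.

For each parity check on $\mathsf{cur}$ and each of the $2n$ gates above, introduce one clause excluding each invalid pattern. For $s\in[m]$ and $\beta,\beta'\in\{0,1\}$, also introduce

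$$(\mathsf{cur}_s\ne\beta)\ \vee\ (\mathsf{next}_s=\beta\oplus\beta')\ \vee\bigvee_{\kappa:\ \operatorname{enc}(2^\kappa-1)_s\ne\beta'}\mathsf{first}_\kappa. \tag{2}$$

There are at most $24m$ clauses, and every $a(\tau)$ satisfies them.

The counter is stored in three *banks* $b\in\{*,0,1\}$. The value $\tau\ge1$ uses bank $b(\tau)$, where $b(1)=*$ and $b(\tau)=\tau\bmod2$ otherwise. The successor relation on banks is thus $*\to0$, $0\to1$, $1\to0$. Each bank has a clock with levels $0,\dots,m-1$.

We use $d=9m$ real variables $x=(z,a^0,a^1)$, with one $z_{b,i}$ for each bank and level, and $a^0,a^1\in\mathbb R^{3m}$. Put $\omega_b=\sum_i z_{b,i}$, $a^*=\omega_*a(1)$, and

$$\Pi=\Big\{x:\ z\ge0,\ \ \sum_{b,i}z_{b,i}=1,\ \ a^b\in[0,\omega_b]^{3m}\text{ for }b=0,1\Big\}.$$

The literals of a Boolean variable $\mathsf v$ have values $[\mathsf v=1]^b=a^b_{\mathsf v}$ and $[\mathsf v=0]^b=\omega_b-a^b_{\mathsf v}$ in bank $b$. The *color* of $(b,i)$ is $(b,i\bmod2)$. For each of the six colors $\chi$, let $\operatorname{col}_\chi(x)$ be the sum of the $z_{b,i}$ of that color.

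A *state* is a pair $\sigma=(\tau,i)$ with $1\le\tau\le2^n-2$ and $0\le i<m$. Its color $\chi(\sigma)$ is that of $(b(\tau),i)$. Its point $x_\sigma\in\Pi$ is defined by $z_{b(\tau),i}=1$ and $a^{b(\tau)}=a(\tau)$.

### The Learning Problem

Certain features, called *keys*, will be missing from a batch with probability exactly $q$. Each key $j$ has a form $g_j$ in $x$ and one further variable $\xi$.

1. **Memory keys.** For each $b\in\{0,1\}$, $s\in[m]$, $\beta\in\{0,1\}$, and color $\chi$, there is a group of $r$ keys with
$$g_j=K_1[\mathsf{cur}_s=\beta]^b+\sum_{b'\to b}[\mathsf{next}_s=\beta]^{b'}+\operatorname{col}_\chi-\tfrac12.$$
2. **Clock keys.** For each bank $b$ and $o\in[k]$, there is a key with
$$g_j=l\Big(\sum_i z_{b,i}\big(\Lambda^i\mathbf 1[o\in W_i]+\mathbf 1[o\in W_{i+1}]\big)-\tfrac12\Big).$$
3. **Exit keys.** For each color $\chi$, there are $k$ keys with $g_j=\xi+\operatorname{col}_\chi-1$.

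The *keys of $\tau$* are the memory keys in bank $b(\tau)$ with $\beta=\operatorname{enc}(\tau)_s$. The value $\tau=1$ has none. A key is *on* at $\sigma$ if $g_j(x_\sigma,0)\ge1/2$, and *off* if $g_j(x_\sigma,0)\le-1/2$.

**Table 1:** The keys at state $\sigma=(\tau,i)$. All keys not described in the last column are off.

| Family | Number | Keys that are not off |
|---|---|---|
| Memory | $24k$ | Keys of $\tau$, keys of $\tau+1$, and keys of color $\chi(\sigma)$ are on |
| Clock | $3k$ | Keys in bank $b(\tau)$ with $o\in W_i\cup W_{i+1}$ are on |
| Exit | $6k$ | Keys of color $\chi(\sigma)$ have $g_j(x_\sigma,0)=0$ |

The optimizer will keep available keys that are on and prune those that are off. It therefore collects the keys of $\tau+1$ while the clock changes the color in every round. A small training error needs the exit keys, which the color changes keep removing.

Let $G=3l^2\Lambda^m$ and define

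$$\operatorname{rew}(x)=G\sum_b\sum_{s=1}^n2^{s-1}a^b_{\mathsf{cur}_s}+l\theta\sum_{b,i}\Lambda^iz_{b,i},\qquad H_b(x)=\sum_{\text{clauses }\mathcal C}\Big(\omega_b-\sum_{\ell\in\mathcal C}[\ell]^b\Big)_+,$$

$$\operatorname{viol}(x)=\Big|\sum_{b,i}z_{b,i}-1\Big|+\sum_{b,i}(-z_{b,i})_++\sum_{b=0,1}\sum_{\mathsf v}\big((-a^b_{\mathsf v})_++(a^b_{\mathsf v}-\omega_b)_+\big).$$

Let $J$ be the set of memory and clock keys. For a set $A$ of features, put

$$\Psi_A(x)=(2^nG-\operatorname{rew})_++K_1(H_0+H_1)+K_2\operatorname{viol}+\sum_{j\in J\setminus A}(g_j)_+. \tag{3}$$

The first three terms are a sum of at most $66m\le k$ positive parts of forms. We call these forms *ordinary* and also denote them by $g_j$.

The *size* of a family of forms is the sum of the absolute values of all their coefficients, including constant terms. We choose the constants in the following order.

- $\Gamma_0$ is the size of $\operatorname{rew}$ together with the forms of $J$ without their $K_1$ terms, and $K_1=3\cdot8^m(1+\Gamma_0d)$.
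- $\Gamma_1$ is the size of the forms of $\Psi_\emptyset$ outside $K_2\operatorname{viol}$, and $K_2=d(\Gamma_1+1)$.
- $\Gamma$ is the larger of $l$ and the size of all ordinary and key forms. Thus $100\le\Gamma\le l^{O(1)}e^{O(m)}$.
- $\delta=1/(100\Gamma^3)$, $Z=1000\Gamma^2/\delta$, and $Q=8dZ$.

Introduce a variable $u_j$ for each ordinary or key form, a variable $v_j$ for each key, and one more variable $u_0$. With $v_j=0$ for ordinary forms, let

$$\begin{aligned}\Phi={}&Z\Big(1-\frac\xi Q\Big)^2+\frac1{2\delta}\sum_j(g_j-u_j-v_j)^2+\frac1{2\delta}\Big(2\Gamma+\frac12\sum_ju_j-u_0\Big)^2\\&+|u_0|+\frac12\sum_j|u_j|+\delta\big(\|x\|_1+|\xi|+\|v\|_1\big).\end{aligned} \tag{4}$$

Each variable is a feature, and key $j$ is the feature $v_j$. There are at most $70k\le l$ variables and at most $l$ squares. After padding with zero rows, we can write $\Phi(\zeta)=\|Y-\sum_h\zeta_h\mathbf m_h\|^2+\sum_h\pi_h|\zeta_h|$, where $Y,\mathbf m_h\in\mathbb R^l$ and $\pi_h\in\{\delta,1/2,1\}$.

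Given labels $y\in\{\pm1\}^l$, choose an orthogonal matrix $O$ with $\sqrt l\,OY/\|Y\|=y$. On any distinct points $X_i$, set

$$\big(\phi_h(X_i)\big)_{i=1}^l=\frac{\lambda\sqrt l\,\|Y\|}{\pi_h}\,O\mathbf m_h,\qquad w_h=\frac{\pi_h\zeta_h}{\lambda\|Y\|^2}. \tag{5}$$

For the square loss, $P(w)=\Phi(\zeta)/\Phi(0)$, and $F(w)$ is the first line of (4) divided by $\Phi(0)$. Finally, give each key probability $1-q^{1/R}$, and divide the remaining probability equally among the other features.

## Round Complexity Analysis

We state the assumptions and then the results. The proofs are in the Appendix.

### Preliminaries

**Assumption 1 (Nearly complete batches).** *The feature set is finite, and $(1-p(h))^R\le q$ for every feature $h$.*

**Assumption 2 (Bound of retention).** *$|D_t|\le cl$ for all $t$, where $c$ is the constant in Theorem 1.*

### Finite Feature Setting

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let*
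$$C/l\le q\le1/4,\qquad R\ge l^2,\qquad 0<\lambda\le l^{-C}e^{-Cql}. \tag{6}$$
*For any labels $y\in\{\pm1\}^l$, there are at most $l$ features with values in $[-1,1]$ and a distribution $p$ satisfying Assumption 1 such that the following hold for the square loss.*

1. *$P^*\le0.01$. Without pruning, $P(w^M)=P^*$ with probability at least $1-lq^M$.*
2. *Under Assumption 2, with probability at least $1-e^{-cql}$,*
$$F(w^t)\ge0.99\qquad\text{for all }t\le e^{cql}.$$

**Theorem 2.** *Let the loss be continuous and nonnegative, and let Assumption 1 hold with $0<q\le1/4$. Each batch contains the support of a minimizer of (1) with probability at least $e^{-5ql}$. Hence the expected number of rounds until $P(w^t)=P^*$ is at most $e^{5ql}$, even if step 3 is replaced by $A_t=B_t$.*

**Remark 1.** In the range (6), the worst-case expected number of rounds under Assumption 2 is $\exp(\Theta(ql))$. It is polynomial in $l$ exactly when $q=O(\log l/l)$. Taking $q=l^{-1/4}$ and $M=5$ gives the separation in the Introduction.

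**Remark 2.** An exponentially small $\lambda$ is necessary, by the usual analysis of fully corrective methods. Consider the square loss with $|y_i|,|\phi_h|\le1$, and let $\varepsilon_t=P(w^t)-P^*$. Optimality on the support gives $-\langle\nabla F(w^t),w^t\rangle=\lambda\|w^t\|_1$, and a minimizer has 1-norm at most $1/\lambda$. If $\varepsilon_t>0$, convexity then gives a feature with $|\nabla_hF(w^t)|\ge\lambda+\lambda\varepsilon_t$. It is drawn with probability at least $3/4$, and updating it gains at least $\lambda^2\varepsilon_t^2/4$. Therefore $\mathbb E\varepsilon_t\le16/(3\lambda^2t)$. In particular, Theorem 1 is consistent with the known norm-dependent rates.

**Remark 3.** Some bound on retention is also necessary. For a smooth convex loss, follow Clarkson (1995) and permanently retain every drawn feature that violates the optimality conditions at the previous iterate. Fix an optimal support of size at most $l$. At a non-optimal iterate, one of its features is a violator that has not yet been retained. The expected number of rounds is therefore at most $4l/3$.

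### Fourier Feature Setting

Here each draw is a frequency $\nu$ from the spectral density of a shift-invariant kernel. It supplies the two features $\cos(\nu X)$ and $\sin(\nu X)$. The feature set consists of these functions for $\nu$ in the support of the density.

**Theorem 3.** *Under (6), there are a shift-invariant kernel on $\mathbb R$ with a continuous spectral density and $2l$ samples with labels $\pm1$ such that the following hold for the square loss. Without pruning, $P(w^M)\le0.02$ with probability at least $1-lq^M$. Under Assumption 2, with probability at least $1-e^{-cql}$, we have $F(w^t)\ge0.98$ for all $t\le e^{cql}$.*

## Conclusion

We showed that, with exact subproblems and in the range (6), sparse random feature learning takes $\exp(\Theta(ql))$ rounds in the worst case. A guarantee that a few rounds suffice therefore needs a further assumption on the instance or a different retention rule. Our lower bounds concern the square loss and specially constructed kernels. They do not cover the Gaussian kernel or inexact subproblem solutions, and they do not contradict the experiments of Gu et al. or their analysis of the inner solver.

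## Appendix

### Proof of Lemma 1

(a) Give each bit three sockets and each of the $m/2$ checks six sockets, and match the sockets uniformly at random. A check involves the bits joined to it an odd number of times. If a set of $s\le\alpha m$ bits violates the claim, no check receives exactly one of its $3s$ edges. These edges then lie in at most $3s/2$ checks. The probability that such a set exists is at most

$$\binom ms\binom{m/2}{\lfloor3s/2\rfloor}\Big(\frac{3s}m\Big)^{3s}\le\Big(e^{5/2}3^{3/2}\sqrt{s/m}\Big)^s\le4^{-s}.$$

These bounds sum to less than one.

(b) Choose the sets independently and uniformly. Each $|W_{i,i'}|$ is binomial with mean at least $k/16$. A Chernoff bound and a union bound give failure probability $m^2e^{-\Omega(k)}<1$. ∎

### Auxiliary Lemmas

**Lemma 2.** *Let $x\in\Pi$, $b\in\{0,1\}$, $0\le\tau\le2^n-2$, and $S\subseteq[m]$ with $|S|\ge(1-\alpha)m$. Then*
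$$\|a^b-\omega_ba(\tau)\|_1\le8^m\Big(H_b(x)+\sum_{s\in S}[\mathsf{cur}_s=1-\operatorname{enc}(\tau)_s]^b\Big).$$

*Proof.* Let $e_{\mathsf v}=|a^b_{\mathsf v}-\omega_ba(\tau)_{\mathsf v}|$. The literal of $\mathsf v$ that is false under $a(\tau)$ has value $e_{\mathsf v}$, and the true one has value $\omega_b-e_{\mathsf v}$. Suppose that $\mathsf v$ supplies the only true literal of a clause. Then $e_{\mathsf v}$ is at most $H_b$ plus the errors of the other variables of that clause.

Start with the variables $\mathsf{cur}_s$, $s\in S$. We add the remaining variables one at a time, each supplying the only true literal of a clause whose other variables have already been added. For the remaining $\mathsf{cur}_s$, Lemma 1(a) gives a check with exactly one new bit, and we use the clause excluding the pattern with that bit flipped. We then add the gate outputs in order in the same way. Finally, we add each $\mathsf{next}_s$ using (2).

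Each addition at most doubles the sum of $H_b$ and the errors added so far. There are at most $3m$ additions. ∎

Call a key *absent* in round $t$ if it lies outside $B_t\cup D_{t-1}$. Call round $t$ *good* if the following conditions hold.

- **(G1)** $B_t$ contains every feature that is not a key.
- **(G2)** For each $b\in\{0,1\}$ and each color, all but at most $\alpha m$ of the $2m$ memory groups contain an absent key.
- **(G3)** In each clock, at most $160\theta$ keys lie outside $B_t$, and every $W_{i,i'}$ contains at least $2\theta$ absent keys. If $t\ge2$, at most $\theta/2$ keys of each clock lie outside $B_{t-1}\cup B_t$.
- **(G4)** Each color has an absent exit key.
- **(G5)** If $t\ge m$, every key lies in $B_{t-m+1}\cup\dots\cup B_t$.

**Lemma 3.** *If $R\ge l^2$, the construction satisfies Assumption 1. If also $|D_{t-1}|\le\alpha k/8$, round $t$ is good with probability at least $1-e^{-\Omega(m)}$.*

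*Proof.* The keys have total probability at most $l\ln(1/q)/R\le1/2$. Each other feature therefore has probability at least $1/(2l)$, and it misses a batch with probability at most $e^{-l/2}\le q$. This proves Assumption 1 and handles (G1).

We use the following facts from Dubhashi and Ranjan (1998). Occupancy counts of independently thrown balls are negatively associated. So are functions of disjoint sets of these counts, if the functions are all nondecreasing or all nonincreasing. Negatively associated indicators obey the Chernoff bounds, and the probability that they all equal one is at most the product of their means. For events involving $D_{t-1}$, we first condition on the past.

For (G2), at most $\alpha m/4$ groups have more than half their keys in $D_{t-1}$. Any other group has no absent key with probability at most $(1-q)^{r/2}\le e^{-14}\le\alpha/8$. The expected number of such groups is at most $\alpha m/4$, so their number exceeds $3\alpha m/4$ with probability $e^{-\Omega(m)}$.

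In (G3), the three counts have means $qk=80\theta$, at least $qk/25=3.2\theta$, and $q^2k\le0.08\theta$, respectively. The total failure probability is $O(m^2)e^{-\Omega(m)}$.

Finally, (G4) fails with probability at most $6(1-q)^{k/2}\le6e^{-14m}$, and (G5) fails with probability at most $lq^m=O(mq^{m-1})$. ∎

Define $\sigma_1=(1,0)$. If $\sigma_{t-1}=(\tau,i)$, define

$$\sigma_t=\begin{cases}(\tau+1,0)&\text{if }A_t\text{ contains all keys of }\tau+1,\\(\tau,i+1)&\text{otherwise.}\end{cases}$$

Consecutive states have different colors. Call round $t$ *faithful* if $\operatorname{supp}(w^t)$ contains every key of $A_t$ that is on at $\sigma_t$, and no key that is off at $\sigma_t$.

**Lemma 4.** *Let $t\le2^n-3$. Suppose that rounds $1,\dots,t$ are good and rounds $1,\dots,t-1$ are faithful. Then $\sigma=\sigma_t$ is a state, some exit key of color $\chi(\sigma)$ lies outside $A=A_t$, and*
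$$\Psi_A(x)\ge\Psi_A(x_\sigma)+\|x-x_\sigma\|_1/d\qquad\text{for all }x\in\mathbb R^d. \tag{7}$$

*Proof.* **Step 1: The available keys.** The counter is at most $t$. While it equals $\tau$, the keys of $\tau+1$ are on, so they are kept once drawn. By (G5), the counter therefore advances before the clock reaches $m$. Hence $\sigma$ is a state, which we now write as $(\tau,i)$.

All keys of $\tau$ lie in $A$, since they were available when the counter reached $\tau$ and have been on since. Faithfulness also gives:

$$\text{an absent key lies outside }A\text{ if }t=1\text{ or if it was off at }\sigma_{t-1}. \tag{8}$$

The claim about exit keys follows from (8), (G4), and the change of color.

Let $V$ consist of the keys in $J\setminus A$ that are on at $\sigma$. In (3), replace $(g_j)_+$ by $g_j$ for $j\in V$, and by zero for the other keys. Since $\operatorname{rew}\le2^nG$ on $\Pi$, we obtain

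$$\Psi_A(x)\ge K_1U(x)+f(x)\quad\text{on }\Pi,\quad\text{with equality at }x_\sigma.$$

Here $U$ is $H_0+H_1$ plus the values $[\mathsf{cur}_s=\beta]^b$ of the memory keys in $V$. The form $f$ collects the remaining terms, and its linear coefficients are at most $\Gamma_0$ in absolute value. We have $U\ge0$ on $\Pi$. Also $U(x_\sigma)=0$, because $V$ contains no key of $\tau$.

**Step 2: Each bank is close to one assignment.** Assign a target $\tau_b$ to each bank as follows. Put $\tau_*=1$. If $t\ge2$ and the previous counter value was $\tau'$, give targets $\tau'$ and $\tau'+1$ to banks $b(\tau')$ and $b(\tau'+1)$. Give target 0 to every remaining bank. Exactly one bank, namely $b(\tau)$, has target $\tau$.

For $b\in\{0,1\}$, consider the memory keys of color $\chi(\sigma)$ with $\beta\ne\operatorname{enc}(\tau_b)_s$. They are on at $\sigma$, and if $t\ge2$ they were off at $\sigma_{t-1}$. By (G2) and (8), $V$ contains such a key for at least $(1-\alpha)m$ positions $s$.

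For $x\in\Pi$, let $\bar x$ have the same $z$, with $a^b$ replaced by $\omega_ba(\tau_b)$. Lemma 2 gives

$$E:=\|x-\bar x\|_1\le8^mU(x). \tag{9}$$

A target exceeds $\tau$ only if the counter did not advance. In that case some key of $\tau+1$ lies in $V$, and its literal has value at least $\omega_{b(\tau+1)}-E$. Let $\omega^+$ be the weight of the bank with target $\tau+1$, or zero if there is none. Then

$$\omega^+\le U(x)+E\le2\cdot8^mU(x). \tag{10}$$

**Step 3: The best clock level is $i$.** Let $V_b=\{o:\text{clock key }(b,o)\in V\}$ and

$$\gamma_{b,i'}=\Lambda^{i'}\big(|V_b\cap W_{i'}|-\theta\big)+|V_b\cap W_{i'+1}|.$$

Always $|\gamma_{b,i'}|\le l\Lambda^m$. For $b=b(\tau)$, condition (G3) gives three facts.

- $|V_b|\le160\theta$.
- $|V_b\cap W_i|\le\theta/2$. This is trivial for $i=0$. Otherwise these keys were on in the previous round, so they missed both batches.
- $|V_b\cap W_{i'}|\ge2\theta$ for $i'>i$. The keys in $W_{i,i'}$ are now on, and if $t\ge2$ they were previously off, so (8) applies.

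Thus $\gamma_{b,i}\le160\theta-\Lambda^i\theta/2$. For $i'>i$ we have $\gamma_{b,i'}\ge400\theta$, and for $i'<i$ we have $\gamma_{b,i'}\ge-\Lambda^{i-1}\theta$. In both cases, $\gamma_{b,i'}-\gamma_{b,i}\ge39\theta\ge1$.

**Step 4: Combining the estimates.** For any bank $b$, let $x^{b,i'}\in\Pi$ be the 0/1 point with $z_{b,i'}=1$ and $a^b=a(\tau_b)$. Then $\bar x=\sum_{b,i'} z_{b,i'}x^{b,i'}$, and

$$f(x^{b,i'})=\text{const}-G\tau_b+l\gamma_{b,i'}+\eta_{b,i'}.$$

The term $\eta_{b,i'}$ comes from the memory keys and satisfies $0\le\eta_{b,i'}\le48k\le l-1$. By Step 3 and the choice of $G$, we have $f(x^{b,i'})\ge f(x_\sigma)+1$ whenever $\tau_b\le\tau$ and $x^{b,i'}\ne x_\sigma$. If $\tau_b>\tau$, we still have $f(x^{b,i'})\ge f(x_\sigma)-\Gamma_0d$.

Write $z_\sigma=z_{b(\tau),i}$. Using (9), (10), and the choice of $K_1$,

$$\begin{aligned}\Psi_A(x)-\Psi_A(x_\sigma)&\ge K_1U-\Gamma_0E+(1-z_\sigma)-(1+\Gamma_0d)\omega^+\\&\ge E+(1-z_\sigma).\end{aligned}$$

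Since $\|x-x_\sigma\|_1\le E+d(1-z_\sigma)$, this proves (7) on $\Pi$.

For general $x$, we can move $z$ into the simplex by a change of 1-norm at most $2\operatorname{viol}(x)$, and then clip $a^0$ and $a^1$. This gives $x'\in\Pi$ with $\|x-x'\|_1\le(3+6m)\operatorname{viol}(x)\le d\operatorname{viol}(x)$. The choice of $K_2$ yields $\Psi_A(x)\ge\Psi_A(x')+\|x-x'\|_1$, and (7) follows. ∎

**Lemma 5.** *Suppose that $A$ contains all features other than keys, omits an exit key of color $\chi(\sigma)$, and satisfies (7). At every minimizer of $\Phi$ restricted to $A$:*

1. *$|\xi|\le1$;*
2. *every key in $A$ that is on at $\sigma$ has $v_j>0$;*
3. *every key in $A$ that is off at $\sigma$ has $v_j=0$ and $g_j-u_j-v_j=0$.*

*Proof.* We have $\min_{u_0}\{(s-u_0)^2/(2\delta)+|u_0|\}\ge s-\delta/2$, with equality for $s\ge\delta$. Hence $\min_{u_0}\Phi\ge\Phi'+2\Gamma-\delta/2$, where

$$\Phi'=Z\Big(1-\frac\xi Q\Big)^2+\sum_j\Big(\frac{(g_j-u_j-v_j)^2}{2\delta}+(u_j)_++\delta|v_j|\Big)+\delta\big(\|x\|_1+|\xi|\big).$$

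Equality holds when $2\Gamma+\frac12\sum_ju_j\ge\delta$. The function $\Phi'$ is coercive, and we first study its minimizers restricted to $A$.

Fix $(x,\xi)$ and minimize the $j$th summand. If $v_j$ is fixed at zero, the minimum lies in $[(g_j)_+-\delta/2,(g_j)_+]$. If $v_j$ is available, the minimum lies in $[0,\delta(g_j)_+]$ and is attained only at

$$u_j=\min(g_j,0),\qquad v_j=(g_j-\delta^2)_+. \tag{11}$$

In both cases, the optimal $u_j$ is at least $-|g_j|$.

Compare a minimizer of $\Phi'$ with $(x_\sigma,0)$, where all exit forms are nonpositive. Put $\Delta=\|x-x_\sigma\|_1$. The omitted exit key has $g_j\ge\xi-\Delta$, and $Z(1-\xi/Q)^2\ge Z-\xi/(4d)$. Therefore

$$Z-\frac\xi{4d}+\Psi_A(x)+(\xi-\Delta)_+-\frac{\delta\Gamma}2\le\min\Phi'\le Z+\Psi_A(x_\sigma)+2\delta\Gamma.$$

Apply (7). When $\xi>0$, also use $(\xi-\Delta)_+\ge(\xi-\Delta)/(2d)$. For either sign of $\xi$, we obtain $(\Delta+|\xi|)/(4d)\le3\delta\Gamma$, so $\Delta+|\xi|\le1/(8\Gamma)$.

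Every form is thus within $1/8$ of its value at $(x_\sigma,0)$, and (11) gives the three conclusions for $\Phi'$. Moreover, $\sum_j|g_j|\le2\Gamma$, so $2\Gamma+\frac12\sum_ju_j\ge\Gamma\ge\delta$. The lower bound on $\min_{u_0}\Phi$ is therefore attained at the minimizers of $\Phi'$. It follows that every restricted minimizer of $\Phi$ also minimizes $\Phi'$. ∎

### Proof of Theorem 1

We may assume $q\le10^{-3}$, since the instance for $q=10^{-3}$ covers larger $q$ after adjusting the constants. The feature values in (5) are at most $\lambda\Gamma^{O(1)}$ in absolute value, hence at most one under (6) when $C$ is large. Lemma 3 gives Assumption 1.

From (4),
$$Z\le\Phi(0)\le Z+5\Gamma^2/(2\delta)=1.0025Z.$$
Set $\xi=Q$, set $v_j=Q$ for every exit key, and set all other variables to zero. The first square vanishes, and the other squares keep their values at the origin. The objective is at most
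$$0.0025Z+\delta Q(1+6k)\le(0.0025+0.08/\Gamma)Z\le0.01\,\Phi(0).$$
Thus $P^*\le0.01$. By a union bound, $M$ batches contain all features with probability at least $1-lq^M$. This proves part 1.

Let $T=\lfloor e^{cql}\rfloor$. For small enough $c$, we have $cl\le\alpha k/8$ and $T\le2^n-3$. By Lemma 3, after decreasing $c$ if needed, the first $T$ rounds are all good with probability at least $1-e^{-cql}$. On this event, Lemmas 4 and 5 show by induction that each of these rounds is faithful and has $|\xi|\le1$. Consequently,
$$F(w^t)\ge Z(1-1/Q)^2/\Phi(0)\ge0.99.\qquad∎$$

### Proof of Theorem 2

The objective is continuous and coercive, so it has a minimizer. Minimizing the 1-norm while fixing the $l$ predictions of that minimizer is a linear program. A basic optimal solution gives a minimizer with support size $s\le l$. We may assume $s\ge1$.

Put $\rho=\ln(1/q)/R$ and $p_0=1-e^{-\rho}$. Every feature has probability at least $p_0$, so $sp_0\le1$. By randomly ignoring some draws, we may assume that each support feature has probability exactly $p_0$.

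The number of draws needed to collect the support is a sum of independent geometric variables with parameters $ip_0$, $i\in[s]$. Since $1-ip_0\le e^{-i\rho}$, it is stochastically dominated by $\sum_i\lceil E_i\rceil$, where the $E_i$ are independent exponential variables with rates $i\rho$. This sum is at most $R$ whenever $\sum_iE_i\le R-s+1$.

The variable $\sum_iE_i$ is distributed as the maximum of $s$ independent exponential variables with rate $\rho$. Also, $sp_0\le1$ gives
$$e^{-\rho(R-s+1)}=q(1-p_0)^{-(s-1)}\le eq<1.$$
A batch therefore contains the support with probability at least $(1-eq)^s\ge e^{-5ql}$, where the last inequality uses $q\le1/4$. The batches are independent, which gives the bound on the expectation. ∎

### Proof of Theorem 3

Take the instance of Theorem 1, and write $\phi_{ih}$ for its feature values. Fix positive frequencies $\nu_h$ that are linearly independent over $\mathbb Q$, and let $\varepsilon>0$ be small. By Kronecker's theorem, the points $(\nu_hX\bmod2\pi)_h$ with $X>0$ are dense in the torus. Hence there are distinct $X_i>0$ with $|\cos(\nu_hX_i)-\phi_{ih}|<\varepsilon$ for all $i,h$.

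Choose an even continuous density that puts mass $p(h)$ on a small closed neighborhood of $\{\pm\nu_h\}$. Take these neighborhoods disjoint and small enough that the same inequalities hold throughout them. We say that the corresponding features have *type* $h$. The types of the draws are i.i.d. with distribution $p$.

Use the samples $(X_i,y_i)$ and $(-X_i,y_i)$. If the cosine and sine parts of the prediction at $X_i$ are $C_i$ and $S_i$, the average loss on this pair is $(C_i-y_i)^2+S_i^2$. Thus all sine weights vanish at every restricted minimizer. Each subproblem is therefore a subproblem of Theorem 1 on some set $A$ of types, with each feature replaced by one or more copies within distance $\varepsilon$ in every entry.

Let $w$ minimize this perturbed subproblem, and let $\bar w_h$ be the sum of its weights of type $h$. We have $\|\bar w\|_1\le\|w\|_1\le1/\lambda$, and the predictions of $w$ and $\bar w$ differ by at most $\varepsilon/\lambda$. A minimizer of the original subproblem transfers in the opposite direction with the same error. Hence $\bar w$ is $O(\varepsilon/\lambda)$-optimal for the original subproblem. By compactness, its distance from the set of minimizers tends to zero with $\varepsilon$. The convergence is uniform over the copies and over the finitely many sets $A$.

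Suppose now that $A$ and $\sigma$ satisfy the hypotheses of Lemma 5, and that $\varepsilon$ is small enough.

- An available key that is on has positive weight throughout the compact set of original minimizers. So some copy has nonzero weight in $w$.
- For an available key $h$ that is off, conclusion 3 of Lemma 5 gives $\nabla_hF=0$ at every original minimizer. At $w$, the partial derivative for each copy is then smaller than $\lambda$ in absolute value. So every copy has zero weight.
- The training error is at least $0.98$, since it is at least $0.99$ at every original minimizer.

Thus the round is faithful at the level of types, and the induction in the proof of Theorem 1 applies unchanged. Without pruning, all types are present after $M$ rounds with probability at least $1-lq^M$. The objective is then at most $0.01+O(\varepsilon/\lambda)\le0.02$. ∎
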